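\documentclass[a4paper,12pt]{article}
\usepackage{mathptmx,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}[1][Proof]{\noindent{\em #1.\enspace}}{\hfill$\Box$\par\medbreak}
\newcommand{\step}[1]{\par\medskip\noindent{\em #1.\enspace}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\one}{{\bf 1}}
\newcommand{\T}{^{\top}}

\title{A Phase Transition for the Mean Number of Nash Equilibria
in Random Games of Fixed Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A bimatrix game of rank $k$ is a zero-sum game plus a common payoff
matrix of rank~$k$. For fixed $k$, we draw an $n\times n$ game of rank
$k$ uniformly from those of Euclidean norm one, and multiply its common
payoff by a constant $\tau>0$. As $n$ grows, the expected number of Nash
equilibria has an explicit finite limit if $\tau<1$, is asymptotic to an
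explicit multiple of $n^{k/3}$ if $\tau=1$, and has order $n^{(k-1)/2}$
if $\tau>1$. For rank~1 it is therefore unbounded only at $\tau=1$, the
uniform distribution itself, where it grows like $0.666\ldots\,n^{1/3}$.
\end{abstract}

\noindent
Every bimatrix game $(A,B)$ can be written as $(C+Z,C-Z)$, with a
zero-sum part $Z$ and a common payoff $C=(A+B)/2$. Following Kannan and
Theobald (2010), the rank of $C$ is called the {\em rank} of the game.
A nondegenerate game of rank zero has a single Nash equilibrium. With
rank one, a nondegenerate $n\times n$ game may already have $2^n-1$
equilibria, as von Stengel (2012) showed with carefully graded payoffs.
We ask how the number of equilibria depends on the strength of the common
payoff when the game is not designed for this purpose. It turns out that
there is a critical strength, and that a uniformly random game of given
rank has exactly this strength.

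The $n\times n$ games of rank $k$ form a smooth cone in $\R^{2n^2}$.
Draw $(C+Z,C-Z)$ according to the normalized surface measure on the
intersection of this cone with the Euclidean unit sphere. Let $N_n(\tau)$
be the expected number of Nash equilibria of $(\tau C+Z,\tau C-Z)$. Call
a random matrix {\em standard} if its entries are independent standard
normal variables. With independent standard $k\times k$ matrices $G$ and
$G'$, let
\[
J_k(\tau)=\E\,|\det(G+\tau G')\det(G-\tau G')|\,/\,k!\,.
\]

\begin{theorem}
\label{main}
Let $k\ge1$ be fixed and let $n\to\infty$.

\noindent{\rm(a)}
For fixed $0<\tau<1$, we have $N_n(\tau)\to J_k(\tau)/(1-\tau^2)^k$.

\noindent{\rm(b)}
For the uniform distribution,
\[
N_n(1)\sim
\frac{\Gamma(\frac{k+1}2)\,\Gamma(1+\frac k6)}
{\sqrt\pi\;\Gamma(1+\frac k2)^2}\;n^{k/3}.
\]
More generally, if $\tau^2=1+\lambda n^{-1/3}$ with fixed real $\lambda$,
then
\begin{equation}
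\label{window}
\frac{N_n(\tau)}{n^{k/3}}\to\frac{J_k(1)}{(4\pi)^{k/2}}
\int_{\R^k}\exp\bigl(-|v|^2(|v|^2-\lambda/2)^2\bigr)\,dv\,.
\end{equation}

\noindent{\rm(c)}
For fixed $\tau>1$, we have $N_n(\tau)=\Theta(n^{(k-1)/2})$.
\end{theorem}

The proof needs three lemmas. Throughout,
\[
\ell=\sqrt{n/2},\qquad \gamma=\tau/\ell,
\]
$\phi$ and $\Phi$ are the standard normal density and distribution
function, $|\cdot|$ and $\|\cdot\|$ are the Euclidean norms of vectors
and matrices, $\one$ is the all-one vector, and $|x|_1=\one\T x$ for
$x\ge0$. The letter $c$ denotes positive constants that may change from
line to line. Constants may depend on $k$ and on $\tau$ or $\lambda$.
The symbols $O_P$ and $o_P$ denote bounds in probability.

Scaling a game does not change its equilibria. We may therefore assume
that $Z$ is standard, and that $C$ is independent of $Z$ with density
proportional to $e^{-\|C\|^2/2}$ for the surface measure on the matrices
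of rank~$k$. The first lemma compares $C$ with a product of standard
matrices.

\begin{lemma}
\label{density}
Let $a$ and $b$ be independent standard $n\times k$ matrices. The
distribution of $C$ has a density $\psi_n$ with respect to that of
$ab\T/\ell$. It depends only on the vector $\vartheta$ with components
$\theta_i-2\ell$, where $\theta_1,\ldots,\theta_k$ are the nonzero
singular values. It is bounded uniformly in $n$, and
$\psi_n(\vartheta)=\kappa_n e^{-3|\vartheta|^2/4}+o(1)$ locally
uniformly, with constants $\kappa_n=\Theta(1)$.
\end{lemma}

\begin{pf}
Both matrices are distributed as $UMV\T$ with independent factors, where
$U$ and $V$ are uniform $n\times k$ matrices with orthonormal columns.
For $C$, the density of $M$ is proportional to
$|\det M|^{2(n-k)}e^{-\|M\|^2/2}$. This holds because varying $M$, the
column space, and the row space moves $C$ in mutually orthogonal
directions, and each of the last two scales volume by $|\det M|^{n-k}$.

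For $ab\T/\ell$ we have $M=a_0b_0\T/\ell$, where the $k\times k$ matrix
$a_0$ has density proportional to $|\det a_0|^{n-k}e^{-\|a_0\|^2/2}$ and
$b_0$ is an independent copy. So the density of $M$ is proportional to
\[
|\det M|^{n-k}\int
\exp\bigl(-\tfrac12\|a_0\|^2-\tfrac12\ell^2\|a_0^{-1}M\|^2\bigr)
\,\frac{da_0}{|\det a_0|^{k}}\,.
\]
The measure here is Haar measure on the invertible matrices. We may take
$M$ diagonal with entries $\theta_i$. The substitution
$a_0a_0\T=\ell M^{1/2}PM^{1/2}$ turns the integral into a constant
multiple of $e^{-\ell\sum\theta_i}H(\ell M)$, where
\[
H(T)=\int_{P\succ0}
\exp\bigl(-\tfrac12\mathrm{tr}\,T(P+P^{-1}-2I)\bigr)
\,\frac{dP}{(\det P)^{(k+1)/2}}\,.
\]
The function $H$ decreases in each diagonal entry of $T$, because
$P+P^{-1}-2I$ is positive semidefinite. By Laplace's method,
$H(tI)\sim c\,t^{-k(k+1)/4}$ as $t\to\infty$.

Hence $\psi_n$ is a constant $\kappa_n$ times
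\[
\frac{H(nI)}{H(\ell M)}\;\prod_{i=1}^k e^{\chi(\theta_i)-\chi(2\ell)},
\qquad
\chi(\theta)=(n-k)\log\theta-\theta^2/2+\ell\theta .
\]
As $\ell\theta_i=n+\ell\vartheta_i$, the first factor is
$O((1+|\vartheta|)^{k(k+1)/4})$ and tends to~1 for bounded $\vartheta$.
Moreover, $\chi'(2\ell)=-k/(2\ell)$, we have $\chi''\le-1$ everywhere,
and $\chi''\to-3/2$ at bounded distance from $2\ell$. So the displayed
function is uniformly bounded and tends to $e^{-3|\vartheta|^2/4}$.
Finally, the nonzero singular values of $ab\T/\ell$ are those of
\begin{equation}
\label{gram}
(a\T a)^{1/2}(b\T b)^{1/2}/\ell .
\end{equation}
Both $a\T a$ and $b\T b$ are $nI+O_P(\sqrt n)$. So $\vartheta=O_P(1)$,
and $\E\,\psi_n=1$ gives $\kappa_n=\Theta(1)$.
\end{pf}

\begin{lemma}
\label{dets}
Fix $m\ge k$. Let $E_1,E_2$ be $d\times d$ matrices whose columns
together span a space of dimension at most $m$, and likewise their rows.
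With a standard $d\times d$ matrix $\hat Z$, let
\[
\Delta(E_1,E_2)=
\E\,|\det(\hat Z+\sqrt d\,E_1)\det(\hat Z+\sqrt d\,E_2)|\,/\,d!\,.
\]
Then $\Delta=O((1+\|E_1\|+\|E_2\|)^{2m})$. If $d\to\infty$ with
$\|E_1\|,\|E_2\|$ bounded, then $\liminf\Delta>0$. If in addition
$\|E_1+E_2\|\to0$, and $k$ singular values of $E_1$ tend to $\tau$ and
the others to zero, then $\Delta\to J_k(\tau)$.
\end{lemma}

\begin{pf}
If $d<m$, replace $m$ by $d$. After orthogonal transformations, each
$E_i$ vanishes outside its top left $m\times m$ block $\bar E_i$. Let $V$
be the volume spanned by the last $d-m$ columns of $\hat Z$, so that
$\E V^2=d!/m!$. Let the columns of $U$ be a uniformly random orthonormal
basis of the orthogonal complement of these columns. Then
\[
|\det(\hat Z+\sqrt d\,E_i)|=V\,|\det(G+G'_d\bar E_i)|,
\]
where $G$ is $U\T$ times the first $m$ columns of $\hat Z$, and $G'_d$
consists of the first $m$ columns of $\sqrt d\,U\T$. Here $V,G,U$ are
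independent, $G$ is standard, and $U$ is uniform. So $G'_d$ has bounded
moments and converges in distribution to a standard matrix~$G'$. This
gives the upper bound. It also shows that $\Delta$ converges locally
uniformly to the positive continuous function
$\E|\det(G+G'\bar E_1)\det(G+G'\bar E_2)|/m!$. For the last claim we may
therefore replace $E_1$ and $-E_2$ by the diagonal matrix with $k$
entries $\tau$ and zeros otherwise, and then take $m=k$.
\end{pf}

The third lemma concerns the strategy of one player with a support of
size~$s$. Let $d=s-1$. For real $t$, let $X_1,\ldots,X_s$ be independent,
each distributed as the excess over $t$ of a standard normal variable
conditioned to exceed~$t$. Their first two moments are
\[
m_1(t)=\phi(t)/(1-\Phi(t))-t,\qquad m_2(t)=1-t\,m_1(t).
\]
Let $\mu_t$ be the density of $X/|X|$ on the positive part of the unit
sphere in $\R^s$, which is a single point if $s=1$. Define
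\[
\beta_s(t)=\tbinom ns(1-\Phi(t))^s\,\Phi(t)^{n-s},\qquad
f_s(x,w)=\beta_s(t)\,\mu_t(x)\quad\hbox{with }t=w/|x|_1,
\]
and $\nu_s(w)=\int f_s(x,w)\,dx$. Polar coordinates give
\begin{equation}
\label{f}
\begin{split}
f_s(x,w)&=\tbinom ns(2\pi)^{-d/2}\,\Lambda(w)\,e^{(w^2-st^2)/2}\,
\Phi(t)^{n-s},\\
\Lambda(w)&=\int_0^\infty R^d\phi(R+w)\,dR .
\end{split}
\end{equation}
For $s<n$, define $t_s$, $W_s$, and $j$ by
\[
1-\Phi(t_s)=s/n,\qquad
W_s=\sqrt s\;t_s\,m_1(t_s)/\sqrt{m_2(t_s)},\qquad j=n/2-s.
\]
Then $W_s/\sqrt n$ is a smooth function of $s/n$ whose only zero is at
$1/2$, with derivative $-\sqrt2$ there. So for $s/n$ in a compact subset
of $(0,1)$,
\begin{equation}
\label{W}
W_s=\Theta(1)\,\frac j\ell\,,\qquad
W_s=\frac j\ell\,\bigl(1+O(|j|/n)\bigr),\qquad
W_s-W_{s+1}\sim\frac1\ell~~\hbox{if }j=o(n).
\end{equation}

\begin{lemma}
\label{nu}
Fix $0<\rho\le1/4$, and consider $w=O(\sqrt n)$.

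\noindent{\rm(i)}
We have $\nu_s(w)=O(n)$. If $s\le n/4$ and $w\le1/2$, or if $s\ge3n/4$
and $w\ge-1/2$, then $\nu_s(w)=O(e^{-cn})$.

\noindent{\rm(ii)}
Let $\rho n\le s\le3n/4$. Then $\nu_s(w)=O(n^{-1/2}e^{-c(w-W_s)^2})$.
For suitable constants $c_0,M_0>0$, the $x$ with $|x|_1<c_0\sqrt n$
contribute $O(e^{-cn})$ to $\nu_s(w)$, and the integral of $f_s$ over the
pairs $(x,w)$ with
\begin{equation}
\label{core}
|x|_1\ge c_0\sqrt n,\qquad |t-t_s|\le n^{-1/2},\qquad |w-W_s|\le M_0
\end{equation}
is at least $cn^{-1/2}$.

\noindent{\rm(iii)}
If $s/n\to1/2$, then $\ell\,\nu_s(W_s+v)\to\pi^{-1/2}e^{-v^2}$ locally
uniformly in $v\in\R$.
\end{lemma}

\begin{pf}
The function $\Lambda(w)e^{w^2/2}$ is a Laplace transform and hence
log-convex, and $(\log\Phi)''\ge-1$. So by (\ref f),
\begin{equation}
\label{convex}
\partial_w^2\log f_s(x,w)\ge-n/|x|_1^2 .
\end{equation}
This implies $f_s(x,w+\epsilon)+f_s(x,w-\epsilon)\ge2e^{-1/2}f_s(x,w)$
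for $0\le\epsilon\le|x|_1/\sqrt n$. Integration over $\epsilon$ gives
\begin{equation}
\label{average}
f_s(x,w)\le\sqrt n\int_{|t-w/|x|_1|\le n^{-1/2}}\beta_s(t)\,\mu_t(x)\,dt .
\end{equation}
Because $|x|_1\ge1$, only values $t=O(\sqrt n)$ occur. By Pinsker's
inequality,
\[
\beta_s(t)\le\exp\bigl(-2n(1-\Phi(t)-s/n)^2\bigr),
\]
and Stirling's formula supplies an additional factor $O(n^{-1/2})$ if
$\rho n\le s\le3n/4$. Now (i) follows by integrating (\ref{average})
over $x$, since $1-\Phi(1/2)>0.3$.

In (ii), the values with $|t-t_s|>1$ contribute $O(e^{-cn})$. For the
others, $\beta_s(t)=O(n^{-1/2}e^{-cn(t-t_s)^2})$. Under $\mu_t$ we have
$|x|_1=\sum X_i/(\sum X_i^2)^{1/2}$. Let
$Y=|x|_1-\sqrt s\,m_1(t)/\sqrt{m_2(t)}$. Bernstein's inequality for the
two sums, together with $|Y|\le\sqrt s$, shows that $\E e^{cY^2}=O(1)$.
In the range of (\ref{average}),
\[
|w-W_s|\le1+O(\sqrt n\,|t-t_s|+|Y|).
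\]
Integrating (\ref{average}) over $x$ now gives both upper bounds. The
lower bound holds because
\begin{equation}
\label{measure}
f_s(x,w)\,dx\,dw=|x|_1\,\beta_s(t)\,\mu_t(x)\,dx\,dt
\end{equation}
and $\beta_s(t)\ge cn^{-1/2}$ for $|t-t_s|\le n^{-1/2}$.

In (iii), we have $t_s\to0$. Let $t=t_s+v\sqrt{\pi/n}$ with $v$ bounded.
Then $\ell\beta_s(t)\to\pi^{-1/2}e^{-v^2}$ by Stirling's formula. Under
$\mu_t$ we have $|x|_1=(1+o_P(1))\sqrt{n/\pi}$ and
$t|x|_1=W_s+v+o_P(1)$. By (\ref{measure}) and the bounds on $\beta_s$,
the claimed convergence holds after integration against any continuous
function of compact support. By (ii) we may omit the $x$ with
$|x|_1<c_0\sqrt n$. Then the nonnegative functions
$\ell\nu_s(W_s+v)e^{v^2/(2c_0^2)}$ are convex by (\ref{convex}). Their
integrals over bounded intervals are bounded, so they are locally
uniformly Lipschitz, and the convergence is locally uniform.
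\end{pf}

\begin{pf}[Proof of Theorem~\ref{main}]
From now on, let
\[
A=\gamma\,ab\T+Z,\qquad B=\gamma\,ab\T-Z
\]
with independent standard $a,b,Z$. By Lemma~\ref{density}, $N_n(\tau)$ is
the expectation of $\psi_n$ times the number of equilibria of $(A,B)$.
Each of $A$ and $B$ has a density, so the game is almost surely
nondegenerate. Every equilibrium $(x,y)$ is then determined by its
supports $S$ and $T$, which have the same size~$s$.

\step{Step 1: An exact formula}
Scale $x$ and $y$ to Euclidean length one, and identify them with their
restrictions to $S$ and~$T$. Define
\begin{gather*}
z=x\T Zy,\qquad \xi=a\T x,\qquad \eta=b\T y,\\
\sigma=\sqrt{1+\gamma^2|\eta|^2},\qquad
\sigma'=\sqrt{1+\gamma^2|\xi|^2},
\end{gather*}
and define $w$ and $w'$ by
\begin{equation}
\label{w}
\sigma w=x\T Ay=\gamma\,\xi\T\eta+z,\qquad
\sigma'w'=x\T By=\gamma\,\xi\T\eta-z.
\end{equation}
The equilibria with supports $S,T$ are the zeros of the tangent vector
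field
\[
\Psi(x,y)=\bigl((Ay)_S-\one\,\sigma w/|x|_1,~
(B\T x)_T-\one\,\sigma'w'/|y|_1\bigr)
\]
at which no unused pure strategy has a higher payoff.

Let the columns of the $s\times d$ matrices $O_x$ and $O_y$ be
orthonormal bases of $x^\perp$ and~$y^\perp$. Put
\begin{gather*}
\hat Z=O_x\T Z_{ST}O_y,\qquad \hat a=O_x\T a_S,\qquad \hat b=O_y\T b_T,\\
e_x=O_x\T\one/|x|_1,\qquad e_y=O_y\T\one/|y|_1 .
\end{gather*}
At a zero of $\Psi$, the derivatives of its first component in $x$ and of
its second component in $y$ vanish. The derivative of the first component
in $y$ is $(O_x\T-e_xx\T)A_{ST}O_y$, and the remaining block is
analogous. Using $A+B=2\gamma ab\T$ and $\Psi=0$, we obtain
$|\det\Psi'|=|\det(\hat Z+\sqrt d\,E_1)\det(\hat Z+\sqrt d\,E_2)|$ with
\begin{equation}
\label{E}
\begin{split}
\sqrt d\,E_1&=\gamma\,\hat a\hat b\T-e_x(2\gamma\,\hat b\xi-\sigma'w'e_y)\T,\\
\sqrt d\,E_2&=-\gamma\,\hat a\hat b\T+(2\gamma\,\hat a\eta-\sigma we_x)\,e_y\T .
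\end{split}
\end{equation}
Lemma~\ref{dets} applies to these matrices with $m=k+1$. For $s=1$, read
all determinants and $\Delta$ as~1.

We use the Kac--Rice formula (Aza\"\i s and Wschebor, 2009, Theorems 6.2
and~6.4). Suppose that a smooth Gaussian vector field has a nondegenerate
distribution at each point and almost surely only regular zeros. Then the
expected sum of a bounded continuous weight over its zeros is the
integral of $\E[\hbox{weight}\cdot|\det\Psi'|\mid\Psi=0]$ times the
density of $\Psi$ at zero. This applies for given $a$ and~$b$, because
all zeros are regular when $A_{ST}$ and $B_{ST}$ are nonsingular. The
weight is the probability, given $Z_{ST}$, that no unused strategy is
better.

To integrate over $a$ and $b$, fix $x,y$ and condition on the independent
standard variables $z,\xi,\eta$. With $h=\gamma\eta/\sigma$, Gaussian
regression gives
\begin{equation}
\label{regress}
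Ay=\sigma(wx+g),\qquad
a=x\xi\T+gh\T+\tilde a\,(I-hh\T)^{1/2},
\end{equation}
where $g$ and the $k$ columns of $\tilde a$ are independent standard
normal vectors in the hyperplane $x^\perp$ of $\R^n$. The analogous
representation of $B\T x$ and $b$ is independent of this one, and
$\hat Z$ is standard and independent of both. With $t=w/|x|_1$, the
conditions for the row player are
\begin{equation}
\label{condition}
g_S=t\one-wx,\qquad g_i\le t\quad(i\notin S).
\end{equation}
Since $|t\one-wx|^2=st^2-w^2$, they contribute the density
$(2\pi\sigma^2)^{-d/2}e^{(w^2-st^2)/2}$ and the probability
$\Phi(t)^{n-s}$. Let $J$ be the conditional expectation of
$\psi_n\,\Delta(E_1,E_2)$ given $z,\xi,\eta$, the conditions
(\ref{condition}), and their counterpart for the column player. Summation
over $S$ and $T$, using (\ref f), gives
\begin{equation}
\label{formula}
N_n(\tau)=\sum_{s=1}^n\int K\,J\,f_s(x,w)\,f_s(y,w')
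\,dx\,dy\,dz\,d\xi\,d\eta,
\end{equation}
where
\[
K=\frac{d!\;(2\pi)^{-k-1/2}\,e^{-(z^2+|\xi|^2+|\eta|^2)/2}}
{(\sigma\sigma')^d\,\Lambda(w)\,\Lambda(w')}\,.
\]
Restricting the domain in (\ref{formula}) counts the equilibria whose
parameters lie in the restricted domain.

We rewrite $K$ to show where it is large. Define $r,r'>0$ by $rr'=s$ and
$r'-r=z$, and let
\[
R=r/\sigma,\qquad R'=r'/\sigma',\qquad
u=\xi-\gamma r'\eta,\qquad u'=\eta-\gamma r\xi .
\]
Then $R+w=(r'+\gamma\xi\T\eta)/\sigma$ is the component of the vector
$(r',\xi)$ in the direction of $(1,\gamma\eta)$. By Pythagoras, and in
the same way for $R'+w'$,
\[
(R+w)^2+(R'+w')^2=r^2+r'^2+|\xi|^2+|\eta|^2-D,
\]
where
\[
D=|u|^2-(\gamma\,\eta\T u/\sigma)^2+|u'|^2-(\gamma\,\xi\T u'/\sigma')^2
\ge|u/\sigma|^2+|u'/\sigma'|^2 .
\]
Write $\Lambda(w)=R^d\phi(R+w)L$ and $\Lambda(w')=R'^d\phi(R'+w')L'$.
Because $r^2+r'^2=z^2+2s$, we get
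\begin{equation}
\label{K}
K=(2\pi)^{1/2-k}\;\frac{s!\,e^s}{s^s}\;\frac{e^{-D/2}}{LL'}\,,
\qquad
L=\int_{-R}^\infty(1+v/R)^d\,e^{-v(R+w)-v^2/2}\,dv .
\end{equation}
Pairing $v$ with $-v$ shows that
\begin{equation}
\label{L}
L\ge2\int_0^R(1-v^2/R^2)^{d/2}e^{-v^2/2}\,dv\ge c\min(1,R/\sqrt s).
\end{equation}
The integrand of $L$ is at most $\exp(v(d/R-R-w)-v^2/2)$, and direct
calculation gives
\begin{equation}
\label{slope}
d/R-R-w=-(1+\gamma r\,\eta\T u/\sigma^2)/R .
\end{equation}
The corresponding statements hold for $L'$.

\step{Step 2: A bound for the integrand}
There are at most $4^n$ equilibria, and $|z|,|\xi|,|\eta|$ are at most
the largest singular values of $Z,a,b$. For a large constant $\kappa$,
these exceed $\kappa\sqrt n$ with probability $O(5^{-n})$. Up to an error
$o(1)$, we may thus restrict (\ref{formula}) to
$|z|,|\xi|,|\eta|\le\kappa\sqrt n$. Then $\sigma,\sigma'=O(1)$, the
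numbers $w,w',r,r'$ are $O(\sqrt n)$, and $D=\Theta(|u|^2+|u'|^2)$. We
also have $rr'\ge1$ and $|e_x|,|e_y|\le\sqrt n$. By the three lemmas,
(\ref E), (\ref{regress}), and (\ref L), the quantities $Ke^{D/2}$, $J$,
$\nu_s$, and the volume of the range of $(z,\xi,\eta)$ are polynomially
bounded. So we may discard any region where one factor decays faster than
every power of $n$, and we first discard $D>n^{1/4}$.

Let
\[
\delta=1-\gamma^2s=1-\tau^2+2\tau^2j/n,
\]
so that
\begin{equation}
\label{delta}
\delta\xi=u+\gamma r'u',\qquad \delta\eta=u'+\gamma ru .
\end{equation}
Fix $0<\rho\le1/4$ with $4\tau^2\rho\le1$. If $s<\rho n$, then
$\delta\ge1/2$, so $\gamma\xi\T\eta=o(1)$ by (\ref{delta}), and
$\min(w,w')\le1/2$ by (\ref w). If $s>3n/4$, then $\gamma r'\ge c$, so
$\xi\T\eta=\gamma r'|\eta|^2+u\T\eta\ge-O(|u|^2)$, and
$\max(w,w')\ge-1/2$. By Lemma~\ref{nu}(i) and~(ii), we may therefore
assume that
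\[
\rho n\le s\le3n/4,\qquad |x|_1,|y|_1\ge c_0\sqrt n .
\]
Now $R,R'=\Theta(\sqrt n)$, so $K=O(\sqrt n\,e^{-D/2})$. Moreover,
$|e_x|,|e_y|=O(1)$, so $\|E_1\|$ and $\|E_2\|$ have bounded conditional
moments of every order, and $J=O(1)$. After integration over $x$ and $y$,
the integrand in (\ref{formula}) is thus $O(n^{-1/2}e^{-cQ^2})$, where
\[
Q=|u|+|u'|+|w-W_s|+|w'-W_s| .
\]

Let
\[
p=\frac{\xi+\eta}2,\qquad q=\frac{\xi-\eta}2,\qquad
\sigma_p=\sqrt{1+\gamma^2|p|^2},\qquad F=\frac{\gamma|p|^2}{\sigma_p}\,.
\]
We claim that $\delta p$, $z$, $q$, and $F-W_s$ are all $O(Q)$. For
$\delta p$ this follows from (\ref{delta}). Next, we have the identities
\begin{align*}
\sigma\sigma'(w-w')&=z(\sigma+\sigma')
+\gamma^3\,\xi\T\eta\,(|\xi|^2-|\eta|^2)/(\sigma+\sigma'),\\
|\xi|^2-|\eta|^2&=\gamma z\,\xi\T\eta+\xi\T u-\eta\T u' .
\end{align*}
They give
$z\bigl(\sigma+\sigma'+(\gamma^2\xi\T\eta)^2/(\sigma+\sigma')\bigr)=O(Q)$,
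so $z=O(Q)$. Since $r$ and $r'$ are within $|z|$ of $\sqrt s$, we have
$u-u'=2(1+\gamma\sqrt s)q+O(|z|)$, so $q=O(Q)$. Finally, $w$ and $w'$
have Lipschitz constant $O(1)$ as functions of $(z,\xi,\eta)$, and
therefore
\begin{equation}
\label{near}
w=F+z/\sigma_p+O(|q|),\qquad w'=F-z/\sigma_p+O(|q|).
\end{equation}
So $F-W_s=O(Q)$, which proves the claim. The integrand is thus at most a
constant times
\begin{equation}
\label{dominate}
n^{-1/2}\exp\Bigl(-c\bigl(z^2+|q|^2+\delta^2|p|^2+(F-W_s)^2\bigr)\Bigr).
\end{equation}
We discard $|F-W_s|>\log n$. As $F=\Theta(|p|^2/\sqrt n)$, it then
follows from (\ref W) that
\begin{equation}
\label{j}
c|p|^2-O(\sqrt n\log n)\le j\le O(|p|^2+\sqrt n\log n).
\end{equation}

\step{Step 3: Parts (a) and (b)}
In (a), (\ref j) gives $\delta\ge c$, so $\delta^2|p|^2\ge c|p|^2$, and
we may discard $|p|>\log n$. In (b), write $p=n^{1/3}v$. Then (\ref j)
gives $\delta\ge n^{-1/3}(c|v|^2-O(1))$, so
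$\delta^2|p|^2\ge c|v|^6-O(1)$, and we may discard $|v|>\log n$. In both
cases $j=o(n)$. By (\ref W), the sum over $s$ is then a Riemann sum in
the variable $F-W_s$ with mesh $(1+o(1))/\ell$. By (\ref{dominate}) and
dominated convergence, it suffices to find the asymptotics of the
integrand when $z$, $q$, $F-W_s$, and $p$ in (a) or $v$ in (b) are
bounded. We assume this for the rest of this step. Then
$\sigma,\sigma'\to1$ and $w,w'=O(n^{1/6})$.

In (a), $\gamma r$ and $\gamma r'$ tend to $\tau$, so
\begin{equation}
\label{Da}
D=|\xi-\tau\eta|^2+|\eta-\tau\xi|^2+o(1).
\end{equation}
In (b), we have $j=|p|^2+O(\sqrt n)$ by (\ref W), and hence
$\delta=n^{-1/3}(2|v|^2-\lambda+o(1))$. Both $\gamma r$ and $\gamma r'$
are $1-\delta/2+O(n^{-1/2})$. So $u$ and $u'$ are $\delta p/2\pm2q+o(1)$,
and
\begin{equation}
\label{Db}
D/2=4|q|^2+|v|^2(|v|^2-\lambda/2)^2+o(1).
\end{equation}
In both cases, (\ref{slope}) tends to zero and $d/R^2\to1$. So $L$ and
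$L'$ tend to $\sqrt\pi$, and (\ref K) gives
$K\sim2\ell\,(2\pi)^{-k}e^{-D/2}$.

Next we show that $J=J_k(\tau)+o(1)$, uniformly in $x$ and~$y$. By
(\ref{regress}) and (\ref{condition}), $\hat a\T\hat a/d$ and
$\hat b\T\hat b/d$ tend to $I$ in probability. So the $k$ nonzero
singular values of $\gamma\hat a\hat b\T/\sqrt d$ are $\tau+o_P(1)$. The
other terms in (\ref E) have norm $O_P(n^{1/3})$. By Lemma~\ref{dets},
$\Delta(E_1,E_2)=J_k(\tau)+o_P(1)$, with bounded moments. As $\psi_n$ is
bounded, it remains to show that its conditional expectation tends to~1.
Whenever $t=O(1)$, (\ref{regress}) and (\ref{condition}) imply
\begin{equation}
\label{aa}
\begin{split}
a\T a&=\tilde a\T\tilde a+\xi\xi\T-(n-|g|^2)\,hh\T+O_P(|h|\sqrt n),\\
n-|g|^2&=s+w^2-st^2+(n-s)\,t\,\phi(t)/\Phi(t)+O_P(\sqrt n).
\end{split}
\end{equation}
In (a), $\xi=O(1)$ and $h=O(n^{-1/2})$, so
$a\T a=\tilde a\T\tilde a+O_P(1)$. In (b), $t=O(n^{-1/3})$, so
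$n-|g|^2=\ell^2+O_P(n^{2/3})$. Furthermore
$\ell^2hh\T=(1+O(n^{-1/3}))\,\eta\eta\T$ and $\xi-\eta=O(1)$, which gives
$a\T a=\tilde a\T\tilde a+O_P(n^{1/3})$. The same holds for~$b$. The
matrix $\tilde a\T\tilde a$ is distributed as the Gram matrix of a
standard $(n-1)\times k$ matrix. So the pair $(a\T a,b\T b)$ is within
$o_P(\sqrt n)$ of a pair that has the unconditional distribution, under
which $\E\psi_n=1$. By (\ref{gram}), the two vectors $\vartheta$ differ
by $o_P(1)$. Lemma~\ref{density} now gives the claim about~$J$.

Finally, $w=F+z+o(1)$ and $w'=F-z+o(1)$ by (\ref w). By
Lemma~\ref{nu}(iii), the integrand of (\ref{formula}), integrated over
$x$ and $y$, is asymptotic to
\[
J_k(\tau)\,(2\pi)^{-k}e^{-D/2}\cdot
\frac2{\pi\ell}\,e^{-2z^2-2(F-W_s)^2}.
\]
The second factor, summed over $s$ and integrated over $z$, tends to~1.
By (\ref{Da}), the integral of $(2\pi)^{-k}e^{-D/2}$ over $\xi,\eta$ in
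case (a) has the limit $(1-\tau^2)^{-k}$, which proves~(a). In case (b),
$d\xi\,d\eta=2^kn^{k/3}\,dv\,dq$ and
$\int e^{-4|q|^2}dq=(\pi/4)^{k/2}$, so (\ref{Db}) proves (\ref{window}).

For $\lambda=0$, the integral in (\ref{window}) equals
$\pi^{k/2}\,\Gamma(1+\frac k6)/\Gamma(1+\frac k2)$. The matrices
$(G\pm G')/\sqrt2$ are independent and standard, and
$\E|\det G|=2^{k/2}\Gamma(\frac{k+1}2)/\sqrt\pi$. With the duplication
formula for $k!$, this gives
$J_k(1)=2^k\,\Gamma(\frac{k+1}2)/(\sqrt\pi\,\Gamma(1+\frac k2))$ and the
constant in~(b).

\step{Step 4: Part (c)}
Let $\epsilon=(\tau^2-1)/(4\tau^2)$. If $j\le\epsilon n$, then
$|\delta|\ge c$, and these terms contribute $O(1)$ as in~(a). If
$j>\epsilon n$, then $|p|=\Theta(\sqrt n)$ by (\ref j). In that range $F$
has derivative $\Theta(1)$ in $|p|$, and
$\delta^2|p|^2\ge c(s-\gamma^{-2})^2/n$. So the integral of
(\ref{dominate}) is
$O(n^{-1/2}\,n^{(k-1)/2}e^{-c(s-\gamma^{-2})^2/n})$, and summation over
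$s$ gives the upper bound.

For the lower bound, take a large constant $M$ and restrict
(\ref{formula}) to
\begin{equation}
\label{shell}
|s-\gamma^{-2}|\le\sqrt n,\qquad |q|\le1,\qquad
|F\pm z/\sigma_p-W_s|\le M,
\end{equation}
and to pairs $(x,w)$ and $(y,w')$ that satisfy (\ref{core}). Here $s/n$
tends to $1/(2\tau^2)<1/2$, so $W_s$ and $|p|$ are $\Theta(\sqrt n)$.
Also $z,u,u'=O(1)$. So $D$ and (\ref{slope}) are bounded, hence so are
$L$ and $L'$, and $K\ge c\sqrt n$.

To bound $J$ from below, write $m_2=m_2(t_s)$. We have
$F=(\sigma_p-1/\sigma_p)/\gamma$ and
$W_s=\sqrt s\,(m_2^{-1/2}-m_2^{1/2})$, so (\ref{shell}) implies
$\sigma=m_2^{-1/2}+O(n^{-1/2})$. By (\ref{core}), the second line of
(\ref{aa}) becomes
\[
n-|g|^2=s+s\,\frac{(1-m_2)^2}{m_2}+s(1-m_2)+O_P(\sqrt n)
=\frac s{m_2}+O_P(\sqrt n),
\]
which equals $\sigma^2/\gamma^2+O_P(\sqrt n)$. The first line then gives
$a\T a=nI+O_P(\sqrt n)$, and likewise for~$b$. So $\vartheta$, $\|E_1\|$,
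and $\|E_2\|$ are bounded in probability, and $J\ge c$ by Lemmas
\ref{density} and~\ref{dets}.

Fix $s$, $q$, and the direction of~$p$. In the coordinates
$F\pm z/\sigma_p$, the pairs $(z,|p|)$ in (\ref{shell}) form a square. By
(\ref{near}), the map to $(w,w')$ moves each point of this square by at
most a constant that does not depend on~$M$. For large $M$, Brouwer's
fixed point theorem shows that its image contains all $(w,w')$ with
$|w-W_s|,|w'-W_s|\le M_0$. The map $(z,|p|)\mapsto(w,w')$ has bounded
Jacobian. By Lemma~\ref{nu}(ii), the integral of $f_s(x,w)f_s(y,w')$ over
$x,y,z,|p|$ is therefore at least $c/n$. Polar coordinates for $p$
contribute $\Theta(n^{(k-1)/2})$, there are $\Theta(\sqrt n)$ values of
$s$, and $KJ\ge c\sqrt n$. The product is at least $cn^{(k-1)/2}$.
\end{pf}

The proof shows why the uniform distribution is critical. The optimal
strategies of a large standard zero-sum game use about half of the pure
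strategies (Jonasson, 2004; see Cosson and Massouli\'e, 2026, for the
value, and Zhou, 2026, for limit laws). The nonzero singular values of
$C$ are close to $\sqrt{2n}$, and for $s=n/2$ and $\tau=1$ this is
exactly the size at which $\delta$ in (\ref{dominate}) vanishes. The
bound on $\delta p$ then only restricts $|p|^3/n$, so that $p$ ranges
over a ball of radius about $n^{1/3}$ in~$\R^k$. The equilibria that
dominate the expectation have supports of size $n/2-\Theta(n^{2/3})$.
For $\tau>1$, all but a bounded expected number of equilibria have
supports of size $(1+o(1))\,n/(2\tau^2)$.

For rank~1, the limit in Theorem~\ref{main}(a) is an absolute moment of
two correlated normal variables, and equals
\[
1+\frac4\pi\Bigl(\frac\tau{1-\tau^2}-\arctan\tau\Bigr).
\]
A nondegenerate game has an odd number of equilibria. So if the common
payoff of a large uniformly random rank-1 game is halved, the equilibrium
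is unique with probability above $0.87$. If it is doubled, the expected
number of equilibria is bounded. If it is left as it is, that number is
asymptotic to $4\,\Gamma(7/6)\,\pi^{-3/2}\,n^{1/3}$.

Adsul, Garg, Mehta, Sohoni, and von Stengel (2021) describe the
equilibria of a rank-1 game as the points where the solution path of a
parameterized linear program meets a hyperplane. They suggest smoothed
analysis of that path as a way to obtain a polynomial bound for perturbed
games. Theorem~\ref{main} concerns a different distribution, and its
proof does not use the path. Counting equilibria by an integral for each
pair of supports goes back to McLennan (2005). McLennan and Berg (2005)
showed in this way that a uniformly random game with no restriction on
the rank has exponentially many equilibria in expectation. Berg and Weigt
(1999) used statistical mechanics to vary the strength of a common payoff
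of full rank. The threshold found here is analogous to that for low-rank
perturbations of random matrices (Baik, Ben Arous, and P\'ech\'e, 2005).
Fyodorov and Le Doussal (2014) analyze a critical window for the mean
number of stationary points of a random quadratic function on a sphere,
also with the Kac--Rice formula.

By Markov's inequality, Theorem~\ref{main}(b) implies that a uniformly
random game of rank $k$ has $O_P(n^{k/3})$ equilibria. We have not proved
a matching lower bound in probability. It is an open question whether the
number of equilibria, divided by $n^{k/3}$, converges in distribution to
a positive random variable.

\section*{References}
\frenchspacing\small
\parindent=-1.5em \leftskip=1.5em \parskip=.6ex
\hskip\parindent
Adsul, B., J. Garg, R. Mehta, M. Sohoni, and B. von Stengel (2021),
Fast algorithms for rank-1 bimatrix games.
Operations Research 69, 613--631.

Aza\"\i s, J.-M., and M. Wschebor (2009),
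Level Sets and Extrema of Random Processes and Fields.
Wiley, Hoboken.

Baik, J., G. Ben Arous, and S. P\'ech\'e (2005),
Phase transition of the largest eigenvalue for nonnull complex sample
covariance matrices.
Annals of Probability 33, 1643--1697.

Berg, J., and M. Weigt (1999),
Entropy and typical properties of Nash equilibria in two-player games.
Europhysics Letters 48, 129--135.

Cosson, R., and L. Massouli\'e (2026),
The value of random zero-sum games.
arXiv:2601.07759.

Fyodorov, Y. V., and P. Le Doussal (2014),
Topology trivialization and large deviations for the minimum in the
simplest random optimization.
J. Statistical Physics 154, 466--490.

Jonasson, J. (2004),
On the optimal strategy in a random game.
Electronic Communications in Probability 9, 132--139.

Kannan, R., and T. Theobald (2010),
Games of fixed rank: a hierarchy of bimatrix games.
Economic Theory 42, 157--173.

McLennan, A. (2005),
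The expected number of Nash equilibria of a normal form game.
Econometrica 73, 141--174.

McLennan, A., and J. Berg (2005),
Asymptotic expected number of Nash equilibria of two-player normal form
games.
Games and Economic Behavior 51, 264--295.

von Stengel, B. (2012),
Rank-1 games with exponentially many Nash equilibria.
arXiv:1211.2405.

Zhou, H. (2026),
Equilibrium fluctuations and exact ties in random matrix games.
arXiv:2611.38719.

\end{document}
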